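# Prediction, Consistency, Noise: How Small Can the PCC Loss Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Prediction, Consistency, Curvature (PCC) framework bounds the suboptimality of latent-space control by the loss of the learned model. We ask how small any model can make this loss when the system is noisy. Consider stationary data from a $d$-dimensional system with isotropic Gaussian noise, whose dynamics shrink distances by at most a fixed factor. However weak the noise, we show that the loss is at least of order **1)** $d$ for Gaussian encoders with fixed covariance, **2)** $\sqrt d$ for Gaussian encoders with learned covariance, and **3)** $\log d$ for arbitrary encoders. These bounds hold in every latent dimension, and all three are attained on linear systems. The second follows from an uncertainty principle: the prediction loss $R$ and consistency loss $C$ of a Gaussian encoder satisfy $(1+R)(1+C)=\Omega(d)$. For diagonal covariances in latent dimension $n$, we prove a lower bound of order $d/\sqrt{\log(2+n/d)}$, attained on a nonlinear system, for $n\le 2^d$. Finally, we exhibit a linear-quadratic problem on which every near-minimizer of the exact loss over Gaussian or arbitrary encoders is almost useless for open-loop control from a sampled latent state, as $d\to\infty$.

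## 1 Introduction

A controller that acts on high-dimensional observations can be built from an encoder, a latent dynamics model, and a planner. Levine et al. (2020) derived a training objective for this pipeline from a control guarantee. Their Lemmas 3 and 4 bound the suboptimality of the latent plan by a multiple of the square root of a loss. That loss penalizes errors in predicting the next observation, disagreement between the predicted and encoded next latent states, and curvature of the latent dynamics.

Such a guarantee is informative only if some model has small loss. The framework is posed for systems with Gaussian noise, and sample-based consistency losses are known to be biased in stochastic environments (Ni et al., 2024; Jiang, 2024). This does not tell us how large the loss must be. A stochastic encoder can blur the noise away, and it is free to use many latent coordinates and an input-dependent covariance. One might hope that a rich enough model makes the loss negligible, at least when the noise is weak.

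We show that this hope fails, and that the size of the failure depends sharply on the encoder family. Our contributions are the following. (1) We prove trade-offs between prediction and consistency for every stationary system with a transition density, in terms of one parameter of the system. Once this parameter is at least $1/4$, no model makes the PCC guarantees better than the trivial bound, provided their coverage constant is at least one. (2) Our main tool is a tail inequality that holds simultaneously for all Gaussian measures, whatever their dimension or covariance. (3) We construct models that attain each rate on explicit systems. (4) We show that, on a linear-quadratic problem, expressive encoders reach their lower loss by discarding almost all information about the state.

## 2 Problem Formulation

Observations evolve as $X_{t+1}\sim P(\cdot|X_t,U_t)$. The actions are i.i.d., each independent of the past, and $X_0$ follows a stationary law of the resulting chain. All spaces are standard Borel. We assume that $P(\cdot|x,u)$ has a density $p(\cdot|x,u)$ with respect to a fixed $\sigma$-finite measure. We write $H=(X_0,U_0)$.

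The main example is the system class of Levine et al.,
$$s_{t+1}=f(s_t,u_t)+\sigma w_t,\qquad w_t\sim\mathcal N(0,\mathrm{Id}_d),\quad\sigma>0,\tag{SYS}$$
observed through an injective measurable map. This map can be absorbed into the model, so we identify $x$ with $s$.

A *model* consists of Markov kernels $E(z|x)$, $F(z'|z,u)$ and $D(x'|z')$, called the encoder, latent dynamics and decoder. Its prediction is $\widehat P=D\circ F\circ E$. The prediction and consistency losses are
$$R=\mathbb E\,\mathrm{KL}\big(P(\cdot|H)\,\|\,\widehat P(\cdot|H)\big),\qquad C=\mathbb E\,\mathrm{KL}\big(E(\cdot|X_1)\,\|\,(F\circ E)(\cdot|H)\big).$$
These are $R_3$ and $R_2''$ in Levine et al.

Suppose that $F$ is a smooth map $f_{\mathcal Z}$ plus Gaussian noise. The curvature loss $K$ is then the mean squared error of the first-order Taylor expansion of $f_{\mathcal Z}$ at an encoded state-action pair, under an $\mathcal N(0,\delta^2\mathrm{Id})$ perturbation. Up to a constant that does not depend on the model, the PCC objective is
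$$\mathcal L=\lambda_{\rm p}R+\lambda_{\rm c}C+\lambda_{\rm cur}K,\qquad \lambda_{\rm p},\lambda_{\rm c}>0,\quad\lambda_{\rm cur}\ge0.\tag{PCC}$$

An encoder is *Gaussian* if $E(\cdot|x)=\mathcal N(\mu(x),\Sigma(x))$ on some $\mathbb R^n$, with $\mu$ and $\Sigma$ arbitrary measurable maps. Covariances may be singular. The encoder has *fixed covariance* if $\Sigma$ is constant, which includes deterministic encoders. It is *diagonal* if $\Sigma(x)$ is diagonal and positive definite, as in the PCC implementation.

Our lower bounds allow arbitrary $F$ and $D$ and ignore $K$. Our constructions make $K$ arbitrarily small. Logarithms are natural, and $c$ denotes a universal constant that may change between occurrences.

## 3 The Loss Floor: A Testing Perspective

Prediction asks the encoding of $X_1$ to retain the noise that entered $X_1$, since this noise affects $X_2$. Consistency asks the same encoding to be predictable before the noise is drawn. This section quantifies the conflict.

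### 3.1 Noise That Affects the Future

Let $X_1'$ be a conditionally independent copy of $X_1$ given $H$. Write $\mathrm{BC}(\gamma,\gamma')=\int\sqrt{d\gamma\,d\gamma'}$ for the Bhattacharyya coefficient. We define the *noise exponent* of the system as
$$\tau=-\log\mathbb E\,\mathrm{BC}\big(P(\cdot|X_1,U_1),\,P(\cdot|X_1',U_1)\big).$$
It vanishes when the noise in one step has no effect on the law of the next. Lemma 1 (proved in Appendix A.1) bounds it independently of the noise level.

**Lemma 1.** *Suppose that (SYS) satisfies $|f(s,u)-f(s',u)|\ge\kappa|s-s'|$ for all $s,s',u$. Then, for every $\sigma>0$,*
$$\tau\ge\tfrac d2\log(1+\kappa^2/2).$$

### 3.2 The Trade-off Between Prediction and Consistency

Our main result is the following (see Appendices A.2 and A.6).

**Theorem 1.** *There is a universal $c_0>0$ such that, for every system of Section 2 with $\tau>0$:*

1. *Every model satisfies $\sqrt R+\sqrt C\ge\sqrt{1-e^{-\tau}}$ and $e^R(1+C)\ge\tau/6$.*
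2. *If the encoder is Gaussian, then $(1+R)(1+C)\ge c_0\tau$.*
3. *If the encoder is diagonal Gaussian on $\mathbb R^n$, then $1+R+C\ge c_0\tau/\sqrt{\log(2+n/\tau)}$.*
4. *If the encoder is Gaussian with fixed covariance, then $1+R+C\ge c_0\tau$.*

Lemma 3 of Levine et al. bounds the suboptimality over horizon $T$ by
$$4\sqrt{\overline U}\,T^2c_{\max}\sqrt{3R+2C}.\tag{1}$$
Here costs lie in $[0,c_{\max}]$, and $\overline U$ is the volume of the action set, which their proof uses as a bound on a ratio of probability densities. The error term in their Lemma 4 is at least (1).

**Corollary 1.** *If $\tau\ge1/4$ and $\overline U\ge1$, then (1) exceeds the trivial bound $(T+1)c_{\max}$ for every model and every $T\ge1$.*

Indeed, Cauchy–Schwarz and part 1 give $3R+2C\ge\frac65(1-e^{-1/4})>\frac14$, so (1) exceeds $2T^2c_{\max}$.

When $\sigma=0$, the identity encoder and decoder with $F=P$ give $R=C=0$. Under the hypothesis of Lemma 1 with $\kappa>0$, the infimum of $R+C$ is therefore discontinuous at zero noise. For every $\sigma$, the same model has $R=0$ and makes the ideal consistency loss $R_2'$ of Levine et al. vanish. The floor thus comes entirely from replacing $R_2'$ with the sample-based $R_2''$.

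### 3.3 Tails of Gaussian Encoders

Because $\widehat P$ averages over the encoder inside the logarithm, an encoder that is informative with probability $e^{-t}$ can pay only $t$ in prediction loss. What matters is how much information a family of distributions can hide in an event of that probability. Write $\gamma(\varphi)=\int\varphi\,d\gamma$.

**Definition.** A family $\mathcal G$ of probability measures has *tail cost* $\Psi$ if the following holds. For every probability measure $Q$ and all $I,t\ge1$, there is a probability measure $\nu$ such that
$$\mathrm{KL}(\gamma\|Q)\le I\ \text{ and }\ \gamma(\varphi)\ge e^{-t}\quad\Longrightarrow\quad\nu(\varphi)\ge e^{-\Psi(I,t)}$$
for all $\gamma\in\mathcal G$ and all measurable $\varphi$ with values in $[0,1]$.

The same $\nu$ must serve every $\gamma$. Lemma 2 (Appendix A.3) converts a tail cost into a trade-off, and Lemma 3 (Appendices A.4 and A.5) supplies the tail costs.

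**Lemma 2.** *Suppose that $\tau\ge4$ and that every $E(\cdot|x)$ lies in a family with tail cost $\Psi$. Then $\tau\le4\Psi(I,t)$ whenever $I\ge8(1+C)$ and $t\ge8(1+R)$.*

**Lemma 3.** *The following are tail costs on $\mathbb R^n$.*

- *(a) For all Gaussians: $cIt$.*
- *(b) For Gaussians with a common covariance: $c(I+t)$.*
- *(c) For diagonal Gaussians and any integer $L\ge16$: $c\big[L(I+t)+\frac IL\log(2+\frac{nL}I)\big]$.*

Part (a) is the key step. For a general family, Markov's inequality gives only $cIe^t$. To replace $e^t$ with $t$, we use the map $(z_1,z_2,z_3,z_4)\mapsto(z_1+z_2+z_3-z_4)/2$. Applied to independent samples, it preserves every Gaussian law. Applied repeatedly to $Q$, it produces one measure that reaches into the tails of all Gaussians close to $Q$.

## 4 Instantiating Models That Attain the Floor

### 4.1 Random-Gain Encoders

Our first construction multiplies the state by a random scalar gain $\xi$, adds noise, and records the gain (see Appendix B.1).

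**Lemma 4.** *Consider $x'=Ax+Bu+\sigma w$ with $\|A\|\le1$. Let $\xi$ be a square-integrable real random variable, and let $g\sim\mathcal N(0,\mathrm{Id}_d)$ be independent of it. For each $\eta>0$, the encoder $z=(\xi/\eta,\ \xi x/\sigma+g)$ extends to a model with*
$$R\le-\log\mathbb P(|\xi|\ge1),\qquad C=\tfrac d2\,\mathbb E\xi^2,\qquad K=\eta^2\delta^4\|B\|_F^2/\sigma^2.$$

Three choices of gain match three parts of Theorem 1.

- A constant gain $\xi=1$ gives a fixed-covariance encoder with $R=0$ and $C=d/2$.
- A gain $\xi\sim\mathcal N(0,1/r)$ gives a Gaussian encoder with $R\le r+2$ and $C=d/(2r)$. Thus $(1+R)(1+C)\le6d$ for every $r\in[1,d]$.
- A Bernoulli gain with mean $e^{-r}$ gives $R\le r$ and $C=de^{-r}/2$.

### 4.2 Coding in the Variances

A diagonal encoder can instead store a quantized state in the positions of a few high-variance coordinates (see Appendix B.2).

**Lemma 5.** *Consider $x'=a(x)+u+w$ with Gaussian actions. Let $q$ quantize each coordinate to one of $b\ge2$ values, with $\mathbb E|a(X_0)-q(X_0)|^2\le\Delta$. For integers $1\le m\le d$ and $n\ge2db^m$, there are models with a diagonal encoder on $\mathbb R^n$, arbitrarily small $K$, and*
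$$R+C\le cd\sqrt{(\log b)/m}+\Delta/2.$$

### 4.3 The Least Loss and Its Effect on Control

Our reference system is
$$x'=\tfrac12x+u+\sigma w,\qquad U_t\sim\mathcal N(0,\tfrac12\sigma^2\mathrm{Id}_d),\qquad X_0\sim\mathcal N(0,2\sigma^2\mathrm{Id}_d).\tag{LQ}$$
Let $\mathcal L^*$ be the infimum of (PCC) over models with a given encoder family, and put $\ell=\log(2+n/d)$. The next theorem is proved in Appendix B.3.

**Theorem 2.** *Fix the weights in (PCC). On (LQ), as $d\to\infty$ and uniformly in $\sigma>0$:*

| Encoder family | $\mathcal L^*$ |
|---|---|
| Gaussian, fixed covariance | $\Theta(d)$ |
| Diagonal Gaussian on $\mathbb R^n$, $n\le2^d$ | $\Omega(d/\sqrt\ell)$ and $O(d\log(2+\ell)/\sqrt\ell)$ |
| Gaussian | $\Theta(\sqrt d)$ |
| Arbitrary | $\lambda_{\rm p}\log d+O(1)$ |

*Rows 1, 3 and 4 are attained in latent dimension $d+1$. They hold for every stationary linear system (SYS) whose matrix $A$ has singular values in $[\kappa,1]$, for fixed $\kappa>0$. On the coordinatewise system $x'=\tanh(d\cdot x)+u+w$ with $U_t\sim\mathcal N(0,\frac12\mathrm{Id}_d)$, row 2 is $\Theta(d/\sqrt\ell)$.*

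A lower loss need not mean a better representation. Give (LQ) the cost $J=\mathbb E\sum_{t=1}^T|X_t|^2$. Let $J_0$ be the cost of zero control, and $J_*$ the least cost of an open-loop plan computed from $X_0$. The *benefit* of a controller is $(J_0-J)/(J_0-J_*)$. The next result is proved in Appendix B.4.

**Corollary 2.** *On (LQ), every open-loop plan computed from one sample $Z_0\sim E(\cdot|X_0)$ has benefit at most $4C/d$. For fixed weights and every model with $\mathcal L\le\mathcal L^*+1$, the benefit is therefore at most*

- *$O(\log(2+\ell)/\sqrt\ell)$ for diagonal encoders with $n\le2^d$;*
- *$O(d^{-1/2})$ for Gaussian encoders;*
- *$O(d^{-1})$ for arbitrary encoders.*

By comparison, the encoder $\mathcal N(x,\sigma^2\mathrm{Id})$ permits benefit $2/3$. For diagonal encoders, letting $n/d\to\infty$ is already enough to force the benefit to zero. The corollary does not cover planners that read the parameters of $E(\cdot|X_0)$ instead of a sample.

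**The variational objective.** Levine et al. train with variational upper bounds on $R$ and $C$, using the encoder as the recognition model. Our lower bounds apply to these bounds, but our constructions do not transfer. On (LQ), the variational objective is $\Omega(d)$ for every encoder family, so its infimum can have a different order from that of (PCC). If $\lambda_{\rm c}>\lambda_{\rm p}$, its minimizers have $C=0$ and hence no positive benefit (Appendix B.5). This last effect is an instance of the Gaussian information bottleneck threshold (Chechik et al., 2005).

## 5 Relation to Previous Analyses of Latent Consistency

The closest results concern double sampling. Ni et al. (2024, Proposition 2) show that sample-based consistency losses upper-bound the ideal ones, with equality in deterministic environments. Jiang (2024, Section 4.1) explains that the excess depends on the encoder and rewards degenerate representations. We owe the qualitative diagnosis to these works. They do not determine the least loss compatible with a given prediction error, or its dependence on the encoder family. Shu et al. (2020) and Cui et al. (2020) prove further upper bounds in the style of PCC. You et al. (2026) study failures that arise when the planner leaves the data distribution, whereas our floor arises on that distribution.

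Several ingredients have precedents. Theis et al. (2016) observed that a model can have high likelihood while producing noise almost all the time, which is the mechanism of our Bernoulli gain. The construction of Lemma 5 is a form of pulse-position modulation. Our test follows hypothesis-testing converses in channel coding (Polyanskiy et al., 2010), with a square-root likelihood as in Haussler and Opper (1997).

The generic tail cost $cIe^t$ is the classical case of the substate theorem (Jain et al., 2009). Liu et al. (2020) obtain strong converses for fixed-covariance Gaussian channels from reverse hypercontractivity. Enlarging a set of large Gaussian measure by adding a few copies of it is a theme of Talagrand (1995). We are not aware of an earlier bound like Lemma 3(a), which is uniform over means, covariances and dimensions.

## 6 Conclusion

Process noise that affects the future puts a floor under the PCC loss. On linear systems with singular values in $[\kappa,1]$, this floor has order $d$, $\sqrt d$ or $\log d$ according to the encoder family, at every positive noise level. A guarantee whose error term can approach zero on such systems needs a different loss.

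Our results concern population losses and say nothing about the path taken by gradient descent. We have not optimized the universal constants. Two questions remain open: whether the factor $\log(2+\ell)$ for diagonal encoders on (LQ) is necessary, and which nonlinear systems admit the $\sqrt d$ rate.

## A Technical Proofs of Section 3

We may assume $R,C<\infty$. We write $\mathrm{kl}$ for the binary relative entropy and use
$$\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2.\tag{2}$$
Put $G=D\circ F$ and $Q_h=(F\circ E)(\cdot|h)$. By stationarity, $R$ is unchanged if $H$ is replaced with $(X_1,U_1)$ in its definition.

### A.1 Proof of Lemma 1

The difference $X_1-X_1'$ has the law of $\sqrt2\sigma g$, with $g$ standard Gaussian. Hence
$$e^{-\tau}=\mathbb E\exp\Big(-\frac{|f(X_1,U_1)-f(X_1',U_1)|^2}{8\sigma^2}\Big)\le\mathbb Ee^{-\kappa^2|g|^2/4}=(1+\kappa^2/2)^{-d/2}.\qquad\square$$

### A.2 Proof of Theorem 1, Part 1

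**First inequality.** The Hellinger metric $\mathsf h(\gamma,\gamma')=\|\sqrt{d\gamma}-\sqrt{d\gamma'}\|_2$ satisfies $\mathsf h^2=2-2\,\mathrm{BC}\le\mathrm{KL}$. Let $\widetilde Q=\int G(\cdot|z,U_1)\,Q_H(dz)$. Data processing gives
$$\mathbb E\,\mathrm{KL}\big(\widehat P(\cdot|X_1,U_1)\,\|\,\widetilde Q\big)\le C.$$
By the triangle and Minkowski inequalities,
$$\mathbb E\,\mathsf h^2\big(P(\cdot|X_1,U_1),\widetilde Q\big)\le(\sqrt R+\sqrt C)^2.$$
The measure $\widetilde Q$ depends only on $(H,U_1)$. The left side is therefore at least the expected conditional variance, given $(H,U_1)$, of the Hilbert-space vector $\sqrt{p(\cdot|X_1,U_1)}$. This equals
$$\tfrac12\mathbb E\,\mathsf h^2\big(P(\cdot|X_1,U_1),P(\cdot|X_1',U_1)\big)=1-e^{-\tau}.$$

**A test.** Let $\bar p(y|h,u)=\int\sqrt{p(y|x,u)}\,P(dx|h)$, and define
$$\Gamma(h,x,u)=\big\{y:\sqrt{p(y|x,u)}>e^{\tau/2}\,\bar p(y|h,u)\big\}.$$
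Averaging over an independent action $U$, set
$$\pi(h,x)=\mathbb E\,P(\Gamma(h,x,U)|x,U),\qquad\varphi_{h,x}(z)=\mathbb E\,G(\Gamma(h,x,U)|z,U),$$
and $k(h,x)=\int\varphi_{h,x}(z)\,E(dz|x)$. With $\pi$ and $k$ evaluated at $(H,X_1)$, we have
$$\mathbb E(1-\pi)\le e^{-\tau/2},\tag{3}$$
$$\int\varphi_{h,x}(z)\,P(dx|h)\le e^{-\tau/2}\quad\text{for all }h,z,\tag{4}$$
$$\mathbb E\,\mathrm{kl}(\pi\|k)\le R.\tag{5}$$

For (3), use $p\le e^{\tau/2}\sqrt p\,\bar p$ outside $\Gamma$, together with $\mathbb E\int\sqrt p\,\bar p=e^{-\tau}$. For (4), fix $h,u,y$. Markov's inequality shows that $y\in\Gamma(h,x,u)$ has probability at most $e^{-\tau/2}$ when $x\sim P(\cdot|h)$, and we then integrate over $u$ and $y$. Inequality (5) is data processing for the indicator of $\Gamma$.

**Second inequality.** Let $\bar k=\mathbb Ek$. The mean of $\varphi_{H,X_1}(Z)$ is $\bar k$ when $Z\sim E(\cdot|X_1)$. By (4), it is at most $e^{-\tau/2}$ when $Z\sim Q_H$. Data processing and (2) give $C\ge\bar k\tau/2-\log2$, so
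$$1/\bar k\ge a:=\frac{\tau}{2(1+C)}.$$
If $a\le1$, the claim is immediate. Otherwise, convexity of $\mathrm{kl}$ with (2), (3) and (5) yields
$$R\ge(1-e^{-\tau/2})\log a-\log2\ge\log a-1.$$
Here we used $a\le\tau/2$ and $e^{-x}\log x\le e^{-2}$. Thus $e^R(1+C)\ge\tau/(2e)\ge\tau/6$. $\square$

### A.3 Proof of Lemma 2

By (2) and (5), $t\,\mathbb E[\pi\mathbf 1\{k<e^{-t}\}]\le R+\log2$. With (3), this gives
$$\mathbb P(k<e^{-t})\le\tfrac18+e^{-2}\le\tfrac38.$$
Markov's inequality gives $\mathbb P\big(\mathrm{KL}(E(\cdot|X_1)\|Q_H)>I\big)\le\frac18$.

There is therefore a value $h$ such that, with probability at least $1/2$ over $x\sim P(\cdot|h)$, both $k(h,x)\ge e^{-t}$ and $\mathrm{KL}(E(\cdot|x)\|Q_h)\le I$. Take the measure $\nu$ that the tail cost provides for $Q_h$. Integrating (4) against $\nu$ gives
$$\tfrac12e^{-\Psi(I,t)}\le\int\nu(\varphi_{h,x})\,P(dx|h)\le e^{-\tau/2}.$$
Hence $\Psi(I,t)\ge\tau/2-\log2\ge\tau/4$. $\square$

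### A.4 Proof of Lemma 3(a)

We use Gaussian hypercontractivity (Nelson, 1973). If $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $\rho\,\mathrm{Id}$, then for $q\ge1$ and bounded measurable $\psi$,
$$\big\|\mathbb E[\psi(Y')|Y]\big\|_q\le\|\psi(Y')\|_{1+\rho^2(q-1)}.$$

Let $\mathcal TQ$ be the law of $(Z_1+Z_2+Z_3-Z_4)/2$ for independent $Z_i\sim Q$. The coefficients sum to one, as do their squares. Therefore $\mathcal T\gamma=\gamma$ for every Gaussian $\gamma$.

Say that $Q$ *$(J,s)$-covers* $\gamma$ if there is a Borel set $S$ with $\gamma(S^c)\le e^{-s^2}$ and $\gamma(\cdot\cap S)\le e^JQ$.

**Claim.** *If $\gamma$ is Gaussian, $s\ge3$, and $Q$ $(J,s)$-covers $\gamma$, then $\mathcal TQ$ $(4J+\log2,\ 2s-\frac52)$-covers $\gamma$.*

To prove this, draw $Z_1,\dots,Z_4$ independently from $\gamma$. Put $Z=(Z_1+Z_2+Z_3-Z_4)/2$ and $\psi_i(z)=\mathbb P(Z_i\notin S\mid Z=z)$. In standardized coordinates on the affine support of $\gamma$, the pair $(Z,Z_i)$ has correlation $\pm\frac12$. Hence
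$$\|\psi_i\|_{L^q(\gamma)}\le\gamma(S^c)^{4/(q+3)}.$$
Let $b=\sqrt{3\log8}<\frac52$, let $q=6s/b-3>1$, and let $S'=\{\sum_i\psi_i\le\frac12\}$. The Markov and Minkowski inequalities give
$$\gamma(S'^c)\le8^q\exp\Big(-\frac{4qs^2}{q+3}\Big)=e^{-(2s-b)^2}.$$
For every Borel set $V\subseteq S'$,
$$\tfrac12\gamma(V)\le\mathbb P(Z\in V,\ Z_1,\dots,Z_4\in S)\le e^{4J}\,\mathcal TQ(V).$$
This proves the claim.

**Iteration.** Suppose $\mathrm{KL}(\gamma\|Q)\le I$. Since $x\log x\ge-1/e$, the positive part of $\log(d\gamma/dQ)$ has $\gamma$-mean at most $2I$. By Markov's inequality, $Q$ $(J_0,3)$-covers $\gamma$ with $J_0=2e^9I$.

After $j$ applications of the claim, $\mathcal T^jQ$ $(J_j,s_j)$-covers $\gamma$, where
$$J_j\le4^j(J_0+1),\qquad s_j=\tfrac52+2^{j-1}.$$
Take the least $j$ with $2^{j-1}\ge\sqrt t$. Then $4^j\le16t$ and $s_j^2\ge t+1$. The measure $\nu=\mathcal T^jQ$ does not depend on $\gamma$. If $\gamma(\varphi)\ge e^{-t}$, then
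$$\nu(\varphi)\ge e^{-J_j}\big(e^{-t}-e^{-t-1}\big)\ge e^{-cIt}.\qquad\square$$

### A.5 Proof of Lemma 3(b) and 3(c)

We need a covering lemma. Write $\gamma\wedge\gamma'$ for the minimum of two measures.

**Lemma 6.** *Let $J\ge1$. Suppose each member $\gamma$ of a family satisfies $\mathrm{KL}(\gamma\|Q)\le J$ and is assigned a set $S_\gamma$ with $\gamma(S_\gamma)\ge\frac34$. Then there is a list of at most $e^{5J}$ members such that every $\gamma$ has a listed $\gamma'$ with $(\gamma\wedge\gamma')(S_\gamma)\ge e^{-11J}$.*

*Proof.* Let $V_\gamma=S_\gamma\cap\{d\gamma/dQ\ge\frac14\}$. Then $\gamma(V_\gamma)\ge\frac12$, so (2) gives $Q(V_\gamma)\ge a:=e^{-4J}$.

There cannot be $\lceil2/a\rceil$ such sets whose pairwise intersections have $Q$-measure at most $a^2/4$. By Bonferroni's inequality, their union would have measure at least $2-\frac34$. A maximal list with this intersection property therefore has at most $2/a\le e^{5J}$ members.

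By maximality, every $\gamma$ has a listed $\gamma'$ with $Q(V_\gamma\cap V_{\gamma'})>a^2/4$. Both densities are at least $\frac14$ on this intersection, and $a^2/16\ge e^{-11J}$. $\square$

Put $\beta=-\log\mathrm{BC}$. The conclusion of Lemma 6 implies $\beta(\gamma,\gamma')\le11J$. From now on we consider only those $\gamma$ in the family with $\mathrm{KL}(\gamma\|Q)\le I$. If there are none, there is nothing to prove.

**Part (b).** Apply Lemma 6 with $S_\gamma=\mathbb R^n$. For Gaussians with a common covariance and finite $\beta$, the squared Mahalanobis distance between the means is $8\beta$, and $\int(d\gamma/d\gamma')^2d\gamma'=e^{8\beta}$. Cauchy–Schwarz gives $\gamma'(\varphi)\ge e^{-88I}\gamma(\varphi)^2$. The uniform mixture over the list therefore has tail cost $93I+2t$.

**Part (c).** The quantity $\beta$ is additive over product measures. In one coordinate,
$$\beta\big(\mathcal N(\mu,s^2),\mathcal N(\mu',w^2)\big)=\frac{(\mu-\mu')^2}{4(s^2+w^2)}+\frac12\log\cosh\log\frac sw.\tag{6}$$
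When $s/w\notin(\frac12,2)$, the last term is at least a universal multiple of $|\log(s/w)|$. Below, $s_j$ and $w_{ij}$ denote the standard deviations of $\gamma$ and $\gamma_i$ in coordinate $j$.

*Step 1: a rough approximation.* Lemma 6 with $S_\gamma=\mathbb R^n$ assigns to each $\gamma$ a measure $\gamma_0$, from a list of size at most $e^{5I}$, with $\beta(\gamma,\gamma_0)\le11I$. By (6), the set $W=\{j:s_j\ge2w_{0j}\}$ has size at most $cI$.

*Step 2: finding most of the wide coordinates.* Take $L+1$ independent samples, and let $\widehat v_j$ be their unbiased sample variance in coordinate $j$. Under $\gamma$, it has the law of $s_j^2\chi_L^2/L$. Chebyshev's inequality gives $\mathbb P(\widehat v_j<s_j^2/2)\le8/L$.

Let $S_\gamma$ be the event that $\widehat v_j<s_j^2/2$ for at most $32|W|/L$ indices $j\in W$. It has probability at least $\frac34$. Apply Lemma 6 to the $(L+1)$-fold products, with $J=(L+1)I$. We obtain $\gamma_1$, from a list of size at most $e^{5(L+1)I}$, with
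$$\beta(\gamma,\gamma_1)\le11I,\qquad\gamma_1^{\otimes(L+1)}(S_\gamma)\ge e^{-11(L+1)I}.\tag{7}$$

Let $N$ count the indices $j\in W$ with $s_j^2>Lw_{1j}^2$. Under $\gamma_1$, the events $\widehat v_j\ge s_j^2/2$ for these indices are independent. Since $L\ge16$, each has probability at most
$$\mathbb P(\chi_L^2\ge L^2/2)\le2^{L/2}e^{-L^2/8}\le\tfrac14e^{-L^2/16}.$$
If $N>64|W|/L$, then $S_\gamma$ forces at least half of these events. A union bound over subsets gives $\gamma_1^{\otimes(L+1)}(S_\gamma)\le e^{-NL^2/32}$. Comparing with (7), we get $N\le cI/L$ in either case.

*Step 3: repairing the remaining coordinates.* Form $\gamma_2$ by choosing, in each coordinate, whichever marginal of $\gamma_0$ and $\gamma_1$ has the larger variance. Then $\beta(\gamma,\gamma_2)\le22I$, and at most $N$ coordinates have $s_j^2>Lw_{2j}^2$.

In each of these coordinates, multiply the standard deviation by $2^{m_j}$, where $m_j=\lfloor\log_2(s_j/w_{2j})\rfloor$. Call the result $\gamma_3$. Neither term of (6) increases, so
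$$\beta(\gamma,\gamma_3)\le22I,\qquad s_j^2\le Lw_{3j}^2\quad\text{for all }j.$$

Equation (6) also gives $\sum_jm_j\le cI$. Given the repaired coordinates, there are thus at most $2^{cI}$ choices of the positive integers $m_j$. The number of subsets of $\{1,\dots,n\}$ of size at most $a$ is at most $(e+en/a)^a$. As $\gamma$ varies, $\gamma_3$ therefore ranges over a list whose size has logarithm at most
$$c\big[LI+\tfrac IL\log(2+\tfrac{nL}I)\big].\tag{8}$$

*Step 4: comparing tails.* Let $\varepsilon=1/(2L)$, and consider the Rényi divergence
$$\mathsf D=\varepsilon^{-1}\log\int(d\gamma/d\gamma_3)^{1+\varepsilon}\,d\gamma_3.$$
It is additive over coordinates. In one coordinate, put $y=s^2/w^2\le L$ and $v=1-\varepsilon(y-1)\ge\frac12$. The contribution is
$$-\frac{\log y}2-\frac{\log v}{2\varepsilon}+\frac{(1+\varepsilon)(\mu-\mu')^2}{2vw^2}\ \le\ \frac{y-1-\log y+\varepsilon(y-1)^2}2+\frac{2(\mu-\mu')^2}{w^2},$$
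where we used $-\log(1-x)\le x+x^2$ for $x\le\frac12$.

The mean term is at most $8(L+1)$ times the first term of (6). The variance term is at most $cL$ times the second term of (6), as three cases show:

- For $y\in[\frac14,4]$, both are of order $(y-1)^2$.
- For $y<\frac14$, both are of order $\log(1/y)$.
- For $4<y\le L$, the former is at most $L$ and the latter is bounded below.

Hence $\mathsf D\le cLI$. Hölder's inequality gives $\gamma_3(\varphi)\ge e^{-\mathsf D}\gamma(\varphi)^{2L+1}$. Taking $\nu$ to be the uniform mixture over the list in (8) completes the proof. $\square$

### A.6 Proof of Theorem 1, Parts 2–4

For $\tau<4$, the claims hold once $c_0$ is small enough. For $\tau\ge4$, parts 2 and 4 follow directly from Lemmas 2 and 3.

For part 3, take $I=t=\Lambda:=8(1+R+C)$ and $L=\lceil20\sqrt{\log(2+n/\tau)}\rceil\ge16$. Write $\Lambda=\alpha\tau/L$. If $\alpha\le1$, the two lemmas give
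$$1\le c\alpha\Big[1+\frac{\log(2+n/\tau)+2\log L+\log(1/\alpha)}{L^2}\Big]\le c\alpha\big(1+\log(1/\alpha)\big).$$
Thus $\alpha$ is bounded below by a universal positive constant. $\square$

## B Technical Proofs of Section 4

For a standard normal scalar $g$ and $a\ge0$, integrating the density over $[a,a+1]$ gives
$$\mathbb P(g\ge a)\ge e^{-a^2-2}.\tag{9}$$
This also gives the bound $R\le r+2$ for the Gaussian gain in Section 4.1.

### B.1 Proof of Lemma 4

Write $z=(\zeta,y)$, so that $\xi=\eta\zeta$. Let $F$ keep $\zeta$ unchanged and draw
$$y'\sim\mathcal N\big(Ay+\eta\zeta Bu/\sigma,\ \mathrm{Id}-AA^\top\big).$$
Given $x$, $u$ and $\xi$, we then have $y'\sim\mathcal N(\xi(Ax+Bu)/\sigma,\mathrm{Id})$.

*Prediction.* If $|\xi|\ge1$, let the decoder draw from $\mathcal N(\sigma y'/\xi,\ \sigma^2(1-\xi^{-2})\mathrm{Id})$. Its output then has exactly the law $P(\cdot|x,u)$. Otherwise, let it draw from $\mathcal N(0,\mathrm{Id})$. Thus $\widehat P\ge\mathbb P(|\xi|\ge1)\,P$, which bounds $R$.

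*Consistency.* The measures $E(\cdot|X_1)$ and $(F\circ E)(\cdot|H)$ have the same $\zeta$-marginal. Given $\zeta$, they are identity-covariance Gaussians whose means differ by $\xi w$. The chain rule gives $C=\frac d2\mathbb E\xi^2$.

*Curvature.* Under a perturbation $(\epsilon_\zeta,\epsilon_y,\epsilon_u)$, the Taylor remainder is $\eta\epsilon_\zeta B\epsilon_u/\sigma$. Its mean square is the stated value of $K$. $\square$

### B.2 Proof of Lemma 5

Split the state into $M=\lceil d/m\rceil$ blocks of size at most $m$. Let $N=b^m$, and index the possible quantized values of block $i$ as $v_{i1},\dots,v_{iN}$, with repetitions if the block is short. Put $\theta=\sqrt{2\log(2N)}$, so that $1\le\theta\le2\sqrt{m\log b}$.

*Encoder.* All latent coordinates are independent and centered. There are code coordinates $z_{ij}$, a gate $\zeta$, and a register $y\in\mathbb R^d$. In each block $i$, mark one index $j$ for which $v_{ij}$ equals that block of $q(x)$. Marked code coordinates have variance $\theta$, register coordinates have variance $\eta^2$, and all others have variance 1. This uses $MN+1+d\le2dN$ coordinates. We pad to dimension $n$ with standard normals.

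*Dynamics and decoder.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Let block $i$ of $\widehat a(z)$ be $\sum_j\chi(z_{ij}-\theta)v_{ij}$. The dynamics draw
$$y'\sim\mathcal N\big(\eta\chi(\zeta)(\widehat a(z)+u),\ \eta^2\mathrm{Id}\big)$$
and replace every other coordinate with a fresh standard normal. The decoder outputs $y'/\eta$.

*Consistency.* When $\zeta\le0$, the output of $F$ follows a fixed centered Gaussian $Q^\circ$. Hence $F\circ E\ge Q^\circ/2$. The encoder differs from $Q^\circ$ only in the $M$ marked variances, so $C\le M\theta/2+\log2$.

*Prediction.* Consider the event that $\zeta\ge1$, every marked coordinate is at least $\theta+1$, and every other code coordinate is at most $\theta$. In each block, the marked coordinate qualifies with probability at least $e^{-4\theta-2}$, by (9). The others all qualify with probability at least $1-Ne^{-\theta^2/2}=\frac12$. Including the gate, the event has probability at least $e^{-10M\theta}$.

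On this event the output has law $\mathcal N(q(x)+u,\mathrm{Id})$. Therefore $R\le10M\theta+\Delta/2$. Finally, $M\theta\le4d\sqrt{(\log b)/m}$.

*Curvature.* The mean of $F$ is $\eta$ times a smooth function of the code, gate and action. Neither this function nor the law of its arguments depends on $\eta$. The function and its gradient are bounded by a multiple of $1+|u|$. Thus $K$ is $\eta^2$ times a finite constant. $\square$

### B.3 Proof of Theorem 2

*Lower bounds.* Lemma 1 gives $\tau=\Omega(d)$ for the linear systems in the theorem. On (LQ) its proof is an equality, so $\tau=\frac d2\log\frac98$. Rows 1–3 now follow from Theorem 1, using $2+R+C\ge2\sqrt{(1+R)(1+C)}$ for row 3. For row 4,
$$\mathcal L\ge\lambda_{\rm p}\log(\tau/6)+\big[\lambda_{\rm c}C-\lambda_{\rm p}\log(1+C)\big],\tag{10}$$
and the bracket is bounded below.

*Upper bounds in rows 1, 3 and 4.* In Lemma 4, take the constant gain, the Gaussian gain with $r=\sqrt d$, and the Bernoulli gain with $r=\log d$, respectively. Then let $\eta\to0$.

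*Upper bound in row 2.* Divide $x$ and $u$ by $\sigma$. This preserves $R$ and $C$, and $K$ still tends to zero with $\eta$. If $\ell$ is bounded, let $E$, $F$ and $D$ all output standard Gaussians. Then $C=K=0$ and $R\le d$.

Otherwise, take the largest $m$ with $2dm^m\le n$. Then $2\le m\le d$ and $m=\Theta(\ell/\log\ell)$. Divide $[-\sqrt m,\sqrt m]$ into $m$ equal cells, and round each coordinate of $x/2$ to the nearest midpoint. The mean squared error per coordinate is at most $1/m$ from inside the interval. From outside it is at most $3/(4m)$, by the fourth moment of $\mathcal N(0,\frac12)$. Lemma 5 with $b=m$ and $\Delta=2d/m$ gives $R+C=O(d\log\ell/\sqrt\ell)$.

*The nonlinear system.* The coordinates are independent chains with bounded drift and Gaussian noise. By Doeblin's condition there is a stationary product law, and its marginal densities are at most 1. With $a(x)=\tanh(d\cdot x)$ and the expectation taken in one coordinate,
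$$e^{-\tau}=\Big(\mathbb E\,e^{-(a(X_1)-a(X_1'))^2/8}\Big)^d.$$
The difference is at most 2 in absolute value. It is at least $2\tanh1$ on the event $\{|U_0|\le1,\ w\ge3,\ w'\le-3\}$, whose probability does not depend on $d$. So $\tau=\Theta(d)$, and Theorem 1 gives the lower bound.

For the upper bound, take $q=\operatorname{sign}$, for which we may use $\Delta=d\int4e^{-4d|x|}\,dx=2$. For large $\ell$, Lemma 5 with $b=2$ and $m=\lfloor\log_2(n/(2d))\rfloor$ gives $R+C=O(d/\sqrt\ell)$. For bounded $\ell$, the constant model above again has $R\le d$. $\square$

### B.4 Proof of Corollary 2

By scaling, take $\sigma=1$. Write $X_1=V+w$, where $V=X_0/2+U_0$ and $w$ are independent standard Gaussian vectors. Let $Z_1\sim E(\cdot|X_1)$, and write $\mathcal I$ for mutual information. Since $w$ is independent of $H$,
$$\mathcal I(w;Z_1)\le\mathcal I(w;Z_1|H)=\mathcal I(X_1;Z_1|H)\le C.\tag{11}$$

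A law with mean $v$ has divergence at least $|v|^2/2$ from $\mathcal N(0,\mathrm{Id})$. Hence $\mathbb E\big|\mathbb E[w|Z_1]\big|^2\le2C$. Because $\mathbb E[w|X_1]=X_1/2$, we also have $\mathbb E[X_1|Z_1]=2\,\mathbb E[w|Z_1]$. By stationarity, every estimate of $X_0$ from $Z_0$ therefore has mean squared error at least $2d-8C$.

Under an open-loop plan, $X_t=2^{-t}X_0+v_t+(\text{independent centered noise})$, where $v_t$ is a function of the actions. A plan that knows $X_0$ cancels the first two terms by playing $u_0=-X_0/2$ and then zero. For a plan computed from $Z_0$,
$$J-J_*\ge(2d-8C)\sum_{t=1}^T4^{-t},\qquad\text{while}\qquad J_0-J_*=2d\sum_{t=1}^T4^{-t}.$$
The benefit is thus at most $4C/d$.

For diagonal and Gaussian encoders, use $C\le(\mathcal L^*+1)/\lambda_{\rm c}$ and Theorem 2. For arbitrary encoders, Theorem 2 bounds the bracket in (10) from above, which forces $C=O(1)$. $\square$

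### B.5 The Variational Objective on (LQ)

Let $C_{\rm var}\ge C$ be the consistency bound in Section 4.1 of Levine et al. With the encoder as recognition model, their bound on the negative log-likelihood is $-\mathbb E\log D(X_1|Z_1)+C_{\rm var}$. Subtract the conditional differential entropy $\mathrm{Ent}(X_1|H)$ and call the result $R_{\rm var}$. Then
$$R_{\rm var}\ge\mathrm{Ent}(X_1|Z_1)+\mathcal I(X_1;Z_1|H)-\mathrm{Ent}(X_1|H)=\mathcal I(X_1;H)-\mathcal I(Z_1;H).$$

The first term on the right is $\frac d2\log2$. In the notation of Appendix B.4, the second is $\mathcal I(Z_1;V)$. By symmetry this equals $\mathcal I(Z_1;w)$, which is at most $C$ by (11). Hence $R_{\rm var}+C\ge\frac d2\log2$, and the variational objective is $\Omega(d)$.

More precisely, the objective is at least $\lambda_{\rm p}\frac d2\log2+(\lambda_{\rm c}-\lambda_{\rm p})C$. A model whose latent states are pure noise, and whose decoder outputs the stationary law, attains $\lambda_{\rm p}\frac d2\log2$. When $\lambda_{\rm c}>\lambda_{\rm p}$, every minimizer therefore has $C=0$. $\square$
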